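# A GLOBAL CONVERGENCE FRAMEWORK WITHOUT VANISHING STEPS FOR SMOOTH FUNCTIONS ON DIOPHANTINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence framework for derivative-free optimization deduces stationarity from failed trial steps whose lengths tend to zero. We extend it to simple decrease methods whose steps need not tend to zero. The cost function must be sufficiently smooth and have a bounded level set. The long steps must be integer combinations, of bounded mean length, of directions satisfying a Diophantine condition. Almost every finite direction set satisfies this condition, even when the grid it generates is dense. If the step length stays away from zero, the gradient norms tend to zero in the mean. For $m$ typical directions and their negatives in a fixed dimension $n\ge2$, we show that $O(m^{n-1})$ derivatives suffice and that a number of derivatives linear in $m$ is necessary. In the plane the two bounds have the same order.

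**Keywords.** Derivative-free optimization, simple decrease, convergence analysis, grid-based search, Diophantine approximation.

**Mathematics Subject Classification.** 90C56, 65K05, 11J83.

**Abbreviated title.** Convergence without vanishing steps.

## 1. Introduction.

Direct search methods approach the problem $\min_{x\in\mathbb R^n}f(x)$ by comparing values of $f$ at trial points (see the surveys [1] and [2]). General convergence theories exist for pattern search (PS) [3] and for grid-based search (GBS) [4]. Lucidi and Sciandrone [5] formulated a global convergence framework (GCF) for such methods. Bűrmen et al. [6, Theorem 2.3] extended it to direction sets of varying but bounded cardinality and showed that it covers GBS.

These theories share one mechanism: if short steps fail in enough directions, then the gradient is small. Something must therefore force the step length to zero, at least along a subsequence. In GCF this is a hypothesis. PS and GBS obtain it by keeping the iterates on lattices, which requires rational directions up to a linear change of variables. Other methods demand sufficient decrease [1], and adaptive direct search [7] discards poll points that lie close to points already visited. Audet [8] showed by examples that rationality requirements cannot simply be deleted from the theory of PS.

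This paper establishes a second mechanism, which needs neither failed steps nor short ones. Suppose that a bounded sequence strictly decreases a $C^\infty$ function forever, using steps from a fixed finite set. For almost every such set, whatever the function, the gradient norms then tend to zero in the mean. Thus a search that never refines its grid still has a stationary cluster point.

Theorem 2.3 below combines the two mechanisms. It contains the main theorem of [6] as the case in which the step length tends to zero. For smooth functions it allows almost every choice of directions in GBS and PS, with simple decrease and without excluding any poll point. We know of no earlier result that gives stationarity for these methods on runs whose step length stays away from zero. The price is additional smoothness, and we prove that this price must grow with the number of directions.

Two ideas come from outside optimization. The passage from a sequence to an invariant measure is Furstenberg's correspondence principle [9]. The construction of long paths out of shorter, almost closed paths follows the idea of Katznelson's $\alpha\beta$-sets [10] (see also [11]).

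Section 2 presents the framework, and Section 3 proves the facts about Diophantine sets on which it rests. Section 4 treats GBS and PS. Section 5 gives the lower bound on the smoothness.

**Notation.** We write $\|x\|$ for the Euclidean norm, $e_n$ for the last coordinate vector, and $\mathcal L_f(x)=\{y:f(y)\le f(x)\}$. The $j$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_j$ is $\operatorname{vol}(v_1,\dots,v_j)$. A finite set $Q\subset\mathbb R^n$ generates an additive group $\Gamma(Q)$, its *grid*. The *length* $\ell_Q(v)$ is the least number of summands from $Q\cup(-Q)$ with sum $v$, and it is $\infty$ if $v\notin\Gamma(Q)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. GCF without vanishing steps.

Throughout, $f$ is at least continuously differentiable.

DEFINITION 2.1. *For a finite set $\mathcal P$ of nonzero vectors put*

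$$\chi(y,\mathcal P)=\max_{p\in\mathcal P}\max\left(0,-\frac{\nabla f(y)^Tp}{\|p\|}\right).$$

*A sequence $\{\mathcal P_k\}$ is feasible if, for every sequence $\{y_k\}$ in $\mathcal L_f(x_0)$, the relation $\chi(y_k,\mathcal P_k)\to0$ implies $\nabla f(y_k)\to0$.*

No bound on the cardinalities is imposed. Sequences that are feasible in the sense of [6, Definition 2.2] are feasible here. So are sequences whose cosine measures $\min_{\|v\|=1}\max_{p\in\mathcal P_k}v^Tp/\|p\|$ have a positive lower bound.

DEFINITION 2.2. *Let $\beta\ge0$ be an integer. A finite set $Q\subset\mathbb R^n$ is Diophantine with exponent $\beta$ if there is $c>0$ such that*

$$\operatorname{vol}(\gamma_1,\dots,\gamma_j)\ge cN^{-\beta}\tag{1}$$

*whenever $1\le j\le n$ and $\gamma_1,\dots,\gamma_j\in\Gamma(Q)$ are linearly independent over $\mathbb Q$ and have lengths at most $N$. We put*

$$\theta=n(n+2)(\beta+n),\qquad A=\theta^{n-1}+1,\qquad r(n,\beta)=nA+1.\tag{2}$$

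Every rational set is Diophantine, and so is almost every set (Lemma 3.1).

THEOREM 2.3. *Let $\mathcal L_f(x_0)$ be bounded. Suppose that an algorithm produces points $x_k$, a bounded sequence of step parameters $\Delta_k>0$, and a feasible sequence $\{\mathcal P_k\}$. Let $U$ be a set of indices containing every $k$ with $\Delta_{k+1}<\Delta_k$. Assume the following.*

1. *$f(x_{k+1})\le f(x_k)$ for all $k$.*

2. *There is a function $\rho$ with $\lim_{t\downarrow0}\rho(t)=0$ such that, for all $k\in U$ and $p\in\mathcal P_k$, some $y\in\mathbb R^n$ and $\xi>0$ satisfy*
$$f(y+\xi p)\ge f(y)-\rho(\Delta_k)\,\xi\|p\|,\qquad \|y-x_k\|+\xi\|p\|\le\rho(\Delta_k).\tag{3}$$

3. *For each $\delta>0$ for which $K_\delta=\{k:\Delta_k\ge\delta\}$ is infinite, there are an index $k_0$, constants $0<\tau_1\le\tau_2<1$, and a Diophantine set $Q$ with exponent $\beta$, such that $f\in C^{r(n,\beta)}$, every $k\in K_\delta$ with $k\ge k_0$ satisfies one of*
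$$f(x_{k+1})<f(x_k),\qquad\Delta_{k+1}\ge\Delta_k,\tag{4}$$
$$x_{k+1}=x_k,\qquad\tau_1\Delta_k\le\Delta_{k+1}\le\tau_2\Delta_k,\tag{5}$$
*and*
$$\sum_{k\in K_\delta,\ k_0\le k<N}\ell_Q(x_{k+1}-x_k)=O(N).\tag{6}$$

*Then $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$. More precisely:*

*(a) If $\inf_k\Delta_k=0$, there are infinite sets $K\subseteq U$ along which $\Delta_k\to0$. Along every such set, $\|\nabla f(x_k)\|\to0$.*

*(b) If $\inf_k\Delta_k>0$, then*

$$\lim_{N\to\infty}\frac1N\sum_{k<N}\|\nabla f(x_k)\|=0.\tag{7}$$

*If in this case $f\in C^\infty$, then (7) also holds with any partial derivative of positive order in place of $\nabla f$.*

*Proof.* (a) Infinitely many $k$ satisfy $\Delta_{k+1}<\min_{j\le k}\Delta_j$. They belong to $U$, and $\Delta_{k+1}\to0$ along them. If infinitely many of them were in some $K_\delta$, they would eventually satisfy (5), which gives $\Delta_{k+1}\ge\tau_1\delta$. This is impossible, so $\Delta_k\to0$ along these indices.

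Let $K$ be any set as in (a), and let $k\in K$ and $p\in\mathcal P_k$. By (3) and the mean value theorem, there is $z$ with

$$\|z-x_k\|\le\rho(\Delta_k),\qquad \nabla f(z)^Tp/\|p\|\ge-\rho(\Delta_k).$$

The gradient is uniformly continuous on a compact neighborhood of $\mathcal L_f(x_0)$. Hence $\chi(x_k,\mathcal P_k)\to0$ along $K$. Now apply Definition 2.1 to the sequence that equals $x_k$ for $k\in K$ and a global minimizer of $f$ for all other $k$.

(b) Use condition 3 with $\delta=\inf_k\Delta_k$. Since $\{\Delta_k\}$ is bounded, there is a bound $b$ on the number of consecutive iterations of type (5). Delete repetitions from $\{x_k\}_{k\ge k_0}$. The result is an infinite bounded sequence $\{y_j\}$ along which $f$ strictly decreases, and each $y_j$ accounts for at most $b+1$ iterates. By (6),

$$\sum_{j<N}\ell_Q(y_{j+1}-y_j)=O(N).$$

Lemma 3.6 below gives the assertions for $\{y_j\}$. They follow for $\{x_k\}$ because the multiplicities are bounded. □

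To recover [6, Theorem 2.3], let $U$ contain all indices and let $\rho(t)=t$. In the notation of that theorem, put

$$\Delta_k=\max_i\left(\|x_k-x_{h_k^i}\|+\xi_k^i\|p_k^i\|+\frac{|o(\xi_k^i\|p_k^i\|)|}{\xi_k^i\|p_k^i\|}\right).$$

Its hypotheses give $\Delta_k\to0$. Condition 3 is then void, only $f\in C^1$ is needed, and (a) gives $\nabla f(x_k)\to0$ along the whole sequence.

The argument for (a) is the classical one of [4] and [5]. The proof in [6] uses Lipschitz continuity of $\nabla f$, which does not follow from $f\in C^1$, but uniform continuity is enough. The new content of Theorem 2.3 is that the limit hypotheses (3) and (4) of [6] can be dispensed with under condition 3.

## 3. Diophantine sets and GCF.

We first show that Diophantine sets are plentiful.

LEMMA 3.1.

1. *If $Q$ is Diophantine and $L$ is an invertible matrix, then every finite subset of the rational span of $LQ$ is Diophantine with the same exponent. Finite subsets of $\mathbb Q^n$ have exponent $0$.*
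2. *The columns of almost every $P\in\mathbb R^{n\times m}$ form a Diophantine set with exponent $mn+1$.*
3. *If the entries of $P$ are square roots of distinct primes, then its columns form a Diophantine set.*

*Proof.* After denominators are cleared, the operations in 1 increase lengths and decrease volumes by at most constant factors. Independent integer vectors span a volume of at least $1$. This proves 1.

For 2 and 3 we must bound $\operatorname{vol}(PZ)$ from below, where $Z\in\mathbb Z^{m\times j}$ has rank $j\le n$ and entries bounded by $N$.

Let $P$ have independent standard Gaussian entries. Then $\operatorname{vol}(PZ)$ is distributed as the product of $\operatorname{vol}(Z)\ge1$ and independent chi variables with $n,\dots,n-j+1$ degrees of freedom. The last of these variables has a bounded density, and the others have integrable reciprocals. So $\operatorname{vol}(PZ)\le\varepsilon$ has probability at most $C\varepsilon$. There are $O(N^{mn})$ matrices $Z$. Take $\varepsilon=N^{-mn-1}$ and apply the Borel–Cantelli lemma along $N=2,4,8,\dots$ to obtain 2.

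In 3, consider the minor formed by the first $j$ rows of $PZ$. By the Cauchy–Binet formula it is a nontrivial integer combination of square roots of distinct squarefree integers. Such roots are linearly independent over $\mathbb Q$. The minor is therefore a nonzero algebraic integer in a fixed number field, and its conjugates are $O(N^n)$. Its norm is a nonzero integer, which gives (1). □

The next two lemmas extract a recurrent path from a run and show that its returns are nearly parallel to one hyperplane, unless the gradient vanishes on the path.

DEFINITION 3.2. *A recurrent $Q$-path is a bounded sequence $\omega=\{\omega_j\}_{j\ge0}$ of distinct points of $\omega_0+\Gamma(Q)$ such that $\ell_Q(\omega_j-\omega_0)=O(j)$ and, for all $L\ge0$ and $\eta>0$, the set*

$$\mathcal R(L,\eta)=\{k:\ \|\omega_k-\omega_0\|<\eta,\ \ \omega_{k+j}-\omega_k=\omega_j-\omega_0\text{ for }0\le j\le L\}$$

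*has positive lower density.*

LEMMA 3.3. *Let $\{y_k\}$ be a bounded sequence of distinct points with $f(y_k)\to f_\infty$ and*

$$\sum_{k<N}\ell_Q(y_{k+1}-y_k)=O(N).\tag{8}$$

*Let $\varphi\ge0$ be continuous, with $\limsup_N N^{-1}\sum_{k<N}\varphi(y_k)>0$. Then there is a recurrent $Q$-path with $\varphi(\omega_0)>0$ and $f(\omega_j)=f_\infty$ for all $j$.*

*Proof.* Consider the compact space of all sequences in a closed ball containing $\{y_k\}$. Let $\mu_N$ be the average of the unit masses at $(y_k,y_{k+1},\dots)$, $k<N$. Some weak limit point $\mu$ of $\{\mu_N\}$ satisfies $\int\varphi(\omega_0)\,d\mu>0$. It is shift invariant, and $\int|f(\omega_j)-f_\infty|\,d\mu=0$ for every $j$.

Put $\lambda(v)=\ell_Q(v)$ for $v\ne0$, and $\lambda(0)=\infty$. The sublevel sets of $\lambda$ are finite, so $\lambda$ is lower semicontinuous. Since the $y_k$ are distinct, (8) gives

$$\int\lambda(\omega_j-\omega_0)\,d\mu\le Cj\qquad(j\ge1).$$

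By invariance, almost every $\omega$ consists of distinct points of $\omega_0+\Gamma(Q)$. Birkhoff's ergodic theorem, applied to $\lambda(\omega_1-\omega_0)$, gives $\ell_Q(\omega_j-\omega_0)=O(j)$ almost everywhere.

The same theorem shows that almost every point of a Borel set $\mathcal B$ returns to $\mathcal B$ with positive frequency. Indeed, the set $\mathcal Z$ where the frequency is zero is invariant, so $\mu(\mathcal B\cap\mathcal Z)$ equals the integral of the frequency over $\mathcal Z$, which is zero. Apply this to the countably many sets obtained by prescribing finitely many initial steps in $\Gamma(Q)$ and a rational ball containing $\omega_0$. It follows that almost every $\omega$ is a recurrent $Q$-path. □

LEMMA 3.4. *Let $\omega$ be a recurrent $Q$-path and $A\ge2$ an integer. Suppose that some function in $C^{nA+1}$ vanishes at every $\omega_j$ and has a nonzero gradient at one of them. Then there are a unit vector $\nu$ and a constant $C$ such that, for every large real $N$, some nonzero $\gamma\in\Gamma(Q)$ satisfies*

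$$\ell_Q(\gamma)\le N,\qquad\|\gamma\|\le CN^{-1/n},\qquad|\nu^T\gamma|\le C\|\gamma\|^A.\tag{9}$$

*Proof.* For $q\ge1$, let $I_q$ be the set of functions in $C^q(\mathbb R^n)$ that vanish at every $\omega_j$. Let

$$W_q=\{\nabla g(\omega_j):g\in I_q,\ j\ge0\}^\perp .$$

These subspaces increase with $q$, and $\dim W_{nA+1}\le n-1$. Hence two consecutive members of the list $W_1,W_{A+1},\dots,W_{nA+1}$ coincide. Write $W_q=W_{q+A}=W\ne\mathbb R^n$.

If $q<s\le q+A$, $g\in I_s$, and $w\in W=W_s$, then $w^T\nabla g\in I_{s-1}$. Consequently, for $g\in I_{q+A}$, all derivatives along $W$ of orders $0,\dots,A$ vanish at every $\omega_j$.

Choose $g_i\in I_{q+A}$ and indices $j_i$ so that the vectors $\nabla g_i(\omega_{j_i})$ form a basis of $W^\perp$. Let $G(t)$ be the vector with components $g_i(\omega_{j_i}+t)$. There are $c,\eta>0$ such that

$$\|DG(0)u\|\ge2c\|u\|\quad(u\in W^\perp),\qquad\|DG(t)-DG(0)\|\le c\quad(\|t\|\le3\eta).$$

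Put $L=\max_i j_i$. For $k,k'\in\mathcal R(L,\eta)$ let $t=\omega_k-\omega_0$ and $t'=\omega_{k'}-\omega_0$. Write $t'-t=w+u$ with $w\in W$ and $u\in W^\perp$.

Since $\omega_{j_i}+t=\omega_{k+j_i}$, the map $G$ and its derivatives along $W$ up to order $A$ vanish at $t$. Taylor's formula gives $\|G(t+w)\|\le C\|w\|^A$. Also $G(t')=0$, so

$$c\|u\|\le\|G(t+w+u)-G(t+w)\|\le C\|w\|^A .$$

Fix a unit vector $\nu\in W^\perp$. Then $\gamma=\omega_{k'}-\omega_k$ satisfies the last inequality in (9).

For large $N$, at least $cN$ indices $k\in\mathcal R(L,\eta)$ have $\ell_Q(\omega_k-\omega_0)\le N/2$. The corresponding points are distinct and lie in a fixed ball, so two of them are within $CN^{-1/n}$ of each other. Their difference satisfies (9). □

LEMMA 3.5. *Let $Q$ be Diophantine with exponent $\beta$. If $g\in C^{r(n,\beta)}$ is constant on a recurrent $Q$-path, then $\nabla g$ vanishes on that path.*

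*Proof.* Suppose not. Then Lemma 3.4 applies with the $A$ of (2). For $n=1$, (9) gives $|\gamma|\le C|\gamma|^2$ for arbitrarily small $\gamma\neq0$, which is absurd.

Let $n\ge2$. Take $\gamma_1$ from (9) with $\varepsilon=\|\gamma_1\|$ very small. Then $\ell_Q(\gamma_1)\le C\varepsilon^{-n}$. Put

$$N_2=\varepsilon^{-n(n+2)},\qquad N_{j+1}=N_j^\theta ,$$

and for $j=2,\dots,n$ take $\gamma_j$ from (9) with $N=N_j$. All these vectors have norm at most $\varepsilon\le1$. For $j\ge2$ the first $j$ of them have lengths at most $N_j$.

We show by induction that they are independent over $\mathbb Q$. Fix a basis of the free abelian group $\Gamma(Q)$. The integer coordinates of $\gamma$ in this basis are at most $C\ell_Q(\gamma)$ in absolute value. Suppose that $j<n$, that $\gamma_1,\dots,\gamma_j$ are independent with lengths at most $N$, and that $\gamma_{j+1}$ is a rational combination of them. By Cramer's rule, the coefficients have a common denominator at most $CN^j$. Since $\gamma_{j+1}\ne0$, the coefficient of some $\gamma_i$ has absolute value at least $cN^{-j}$.

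For $j=1$ this gives $\|\gamma_2\|\ge c\varepsilon^{n+1}$, whereas (9) gives $\|\gamma_2\|\le C\varepsilon^{n+2}$. For $j\ge2$, replace $\gamma_i$ by $\gamma_{j+1}$ and use (1):

$$\|\gamma_{j+1}\|\ge\operatorname{vol}(\gamma_1,\dots,\gamma_{i-1},\gamma_{j+1},\gamma_{i+1},\dots,\gamma_j)\ge cN_j^{-j-\beta}.$$

But (9) gives $\|\gamma_{j+1}\|\le CN_j^{-\theta/n}\le CN_j^{-n-\beta}$. Both cases are impossible for small $\varepsilon$, which proves independence.

Now expand the determinant along the row corresponding to $\nu$ in an orthonormal basis containing $\nu$. By (1) and (9),

$$cN_n^{-\beta}\le|\det(\gamma_1,\dots,\gamma_n)|\le\sum_{j=1}^n|\nu^T\gamma_j|\le C\varepsilon^A .$$

On the other hand, $N_n^{-\beta}=\varepsilon^{n(n+2)\beta\theta^{n-2}}\ge\varepsilon^{A-1}$. This is a contradiction for small $\varepsilon$. □

LEMMA 3.6. *Let $Q$ be Diophantine with exponent $\beta$ and let $f\in C^{r(n,\beta)}$. If $\{y_k\}$ is bounded, satisfies (8), and strictly decreases $f$, then*

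$$\frac1N\sum_{k<N}\|\nabla f(y_k)\|\to0 .$$

*If $f\in C^\infty$, the same holds for every partial derivative of positive order.*

*Proof.* The points are distinct and $f(y_k)$ converges. If the first assertion failed, Lemma 3.3 with $\varphi=\|\nabla f\|$ would give a path contradicting Lemma 3.5.

If $f\in C^\infty$ is constant on a recurrent $Q$-path, then repeated use of Lemma 3.5 shows that all its derivatives of positive order vanish there. The second assertion follows by taking $\varphi=|\partial^\alpha f|$. □

## 4. Grid-based search in GCF.

We use the algorithm of [4] and [6], with finite positive spanning sets in place of rational positive bases.

**GRID-BASED SEARCH.** Set $x=x_0$. For $k=1,2,\dots$:

1. Choose $h_k>0$ and a finite set $\mathcal P_k$ of nonzero vectors that positively spans $\mathbb R^n$.
2. Cycle through $p\in\mathcal P_k$. Each time, evaluate $f$ at $x+h_kp$ and possibly at finitely many other points of $x+\Gamma(h_k\mathcal P_k)$. If one of these points is better than $x$, move to such a point. After a full cycle without a move, record the *grid local minimizer* $\tilde x_k=x$ and go to step 3.
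3. Replace $x$ by the outcome of any finite process that does not increase $f$.

The grid may be dense, so step 2 may run forever. Theorem 5.4 shows that this really happens, even for Diophantine directions and $f\in C^\infty$.

THEOREM 4.1. *Let $f\in C^\infty$, let $\mathcal L_f(x_0)$ be bounded, and let every $\mathcal P_k$ be Diophantine. Suppose that:*

1. *within each execution of step 2, the first $N$ moves have total length $O(N)$ with respect to $h_k\mathcal P_k$;*
2. *if infinitely many grids are generated, then $\{\mathcal P_k\}$ is feasible and $h_k\max_{p\in\mathcal P_k}\|p\|\to0$.*

*Then the iterates have a stationary cluster point, and one of the following holds.*

*(a) There are infinitely many grid local minimizers, and $\nabla f(\tilde x_k)\to0$.*

*(b) One execution of step 2 is infinite. The gradient norms at its successive points tend to zero in the mean, and at some cluster point all derivatives of $f$ of positive order vanish.*

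*Proof.* If every execution of step 2 is finite, apply Theorem 2.3(a) to $\{\tilde x_k\}$. Take $\Delta_k=h_k\max_{p\in\mathcal P_k}\|p\|$ and $\rho(t)=t$, and let $U$ contain all indices.

An infinite execution makes infinitely many moves. Apply Theorem 2.3(b) to its successive points, with a constant step parameter, $U=\emptyset$, and $Q=h_k\mathcal P_k$. This gives convergence in the mean for every derivative. Hence, for each $q$, the cluster points at which all derivatives of orders $1,\dots,q$ vanish form a nonempty compact set. These sets are nested, so they have a common point. □

Requirement 1 is automatic if only the points $x+h_kp$ are tried. No uniformity in $k$ is required of its constant or of the Diophantine constants. By Lemma 3.1, the excluded direction sets form a null set that does not depend on $f$.

The framework also covers step lengths that both grow and shrink.

THEOREM 4.2. *Let $\mathcal D$ be a positive spanning set of nonzero vectors that is Diophantine with exponent $\beta$. Let $f\in C^{r(n,\beta)}$ have a bounded level set $\mathcal L_f(x_0)$, and let $\tau>1$ be rational. Suppose that $\Delta_{k+1}=\tau^{w_k}\Delta_k$ with bounded integers $w_k$, and that every iteration is of one of two kinds:*

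1. *$x_{k+1}\in x_k+\Delta_k\mathcal D$, $f(x_{k+1})<f(x_k)$, and $w_k\ge0$;*
2. *$f(x_k+\Delta_kp)\ge f(x_k)$ for all $p$ in a positive spanning set $\mathcal P_k\subseteq\mathcal D$, $x_{k+1}=x_k$, and $w_k<0$.*

*Then $\liminf_k\|\nabla f(x_k)\|=0$.*

*Proof.* At iterations of the first kind put $\mathcal P_k=\mathcal D$. Only finitely many direction sets occur, so the sequence is feasible. At those iterations $\Delta_k\min_{d\in\mathcal D}\|d\|$ is at most the diameter of $\mathcal L_f(x_0)$, so $\{\Delta_k\}$ is bounded.

Condition 2 of Theorem 2.3 holds on the iterations of the second kind, with $\rho(t)=t\max_{d\in\mathcal D}\|d\|$. The vectors $\Delta_kd$ with $\Delta_k\ge\delta$ and $d\in\mathcal D$ form a finite subset $Q$ of the rational span of $\Delta_0\mathcal D$. By Lemma 3.1, condition 3 holds with this $Q$. □

## 5. Smoothness and cardinality.

We now construct infinite runs along which the gradient stays away from zero. Fix integers $n\ge2$, $r\ge1$, and $m\ge17r+12n+9$. Put

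$$\kappa=m-12n+11,\qquad t_k=2^{2^k},\qquad\sigma_k=t_k^{-17}.$$

Then $\kappa-3\ge17(r+1)$ and $t_{k+1}=t_k^2$. When $k$ is fixed we write $t=t_k$, $M=t^{9/4}$, and $R=t^{5/m}$. For a matrix $B$, a set is *$B$-connected* if any two of its points can be joined within the set by steps that are columns of $\pm B$.

LEMMA 5.1. *For almost every $P\in\mathbb R^{n\times m}$ there are unimodular matrices $B_k\in\mathbb Z^{m\times m}$ whose columns $b$ satisfy*

$$\|Pb\|\le t_k^{-11+o(1)},\qquad|e_n^TPb|\le t_k^{-\kappa+o(1)}.\tag{10}$$

*Moreover, for all large $k$, both $B=B_k$ and $B=I$ satisfy*

$$\|B^{-1}b\|_\infty\le M\quad\text{for every column }b\text{ of }B_{k+1},\tag{11}$$

$$\|PBu\|>2\sigma_k\quad\text{for }u\in\mathbb Z^m,\ 0<\|u\|_\infty\le R.\tag{12}$$

*Proof.* Let $P$ be standard Gaussian. The density of $Pz$ is at most $C\|z\|^{-n}$. Summation over $z$ gives

$$\Pr\left(\exists z\in\mathbb Z^m\setminus\{0\}:\ \|z\|\le X,\ \|Pz\|\le a,\ |e_n^TPz|\le a'\right)\le CX^{m-n}a^{n-1}a'.\tag{13}$$

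Define a norm on $\mathbb R^m$ by

$$\|z\|_{(k)}=\max\left(t^{-1}\|z\|,\ t^{11}\|Pz\|,\ t^\kappa|e_n^TPz|\right).$$

When $P$ has rank $n$, the volume of its unit ball is comparable to $t^{m-n-11(n-1)-\kappa}=1$.

Fix $0<\eta<1$. By (13), the probability that some nonzero integer vector has norm at most $t^{-\eta}$ is at most $Ct^{-m\eta}$. By the Borel–Cantelli lemma, the first successive minimum of $\mathbb Z^m$ is almost surely at least $t^{-o(1)}$.

Minkowski's second theorem states that the product of the successive minima is comparable to the reciprocal of the volume of the unit ball. So the last minimum is at most $t^{o(1)}$. A lattice of rank $m$ has a basis whose norms are at most $m$ times its last minimum (see [12] for both facts). Let such a basis form the columns of $B_k$. This gives (10).

The determinant of $m$ vectors in the unit ball is bounded independently of $k$. Cramer's rule therefore gives

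$$\|B_k^{-1}z\|_\infty\le t^{o(1)}\|z\|_{(k)}\le t^{1+o(1)}\|z\|_{(k+1)} .$$

This proves (11) for $B=B_k$. For $B=I$, use $\|b\|\le t^{2+o(1)}$.

If (12) fails for $B_k$ and $k$ is large, then $z=B_ku$ satisfies $\|z\|_{(k)}\le t^{5.5/m}$ and $\|Pz\|\le2t^{-17}$. By (13), the probability that such a nonzero integer vector exists is at most

$$Ct^{\,m-n-\kappa+5.5-17(n-1)}=Ct^{\,5.5-6(n-1)}\le Ct^{-1/2}.$$

For $B=I$, the probability that (12) fails is at most $Ct^{5-17n}$. Both bounds are summable in $k$. □

Fix such a $P$. The next lemma replaces the steps of level $k+1$ by well separated paths of level $k$.

LEMMA 5.2. *Let $k$ be large and $B\in\{B_k,I\}$. Let $a_1,\dots,a_m$ be the columns of $B_{k+1}$, and put $a_0=a_{m+1}=0$. There are subsets $S^0,\dots,S^{m+1}$ of $\{Bu:u\in\mathbb Z^m,\ \|u\|_\infty\le M+1\}$ and a point $w\in S^{m+1}$ such that:*

1. *each $S^i$ is $B$-connected and contains $a_i$, and $S^0,\dots,S^m$ have a common point;*
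2. *if $u\in S^i$, $u'\in S^j$, and $\|P(u-u')\|<\sigma_k$, then $u-u'$ equals $0$ or $a_i-a_j$;*
3. *$\|P(w-u')\|\ge\sigma_k$ for all $u'\in S^0\cup\dots\cup S^m$.*

*Proof.* Replace $P$ by $PB$ and $a_i$ by $B^{-1}a_i$, so that $B=I$. Distances in $\mathbb R^m$ are measured in the maximum norm. By (11) and (10),

$$a_i\in[-M,M]^m,\qquad \|Pa_i\|\le\sigma_k/2 .$$

By (12), distinct points of $F=\{u\in\mathbb Z^m:\|Pu\|<\sigma_k\}$ are more than $R$ apart.

Choose $v,v_0,\dots,v_{m+1}$ independently and uniformly in $[-M,M]^m$. For $i\le m$, let *arm* $i$ consist of the segments $[a_i,v_i]$ and $[v_i,v]$. Let arm $m+1$ be the segment $[a_{m+1},v_{m+1}]$. Divide each segment into $2M$ equal parts and call their endpoints *nodes*.

Let $S^i$ consist of the integer points within distance $1$ of a node of arm $i$. Let $w$ be an integer point within distance $1$ of $v_{m+1}$. Consecutive nodes are at most $1$ apart, so property 1 holds.

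Each node is a convex combination of the two ends of its segment, with deterministic weights. For nodes $\zeta$ on arm $i$ and $\zeta'$ on arm $j$, let $d$ be the largest absolute coefficient of a random vertex in $\zeta-\zeta'$.

Suppose first that $d\ge R/(20M)$. Conditionally on the other random vertices, $\zeta-\zeta'$ is uniform in a cube of side at least $R/10$. By the separation of $F$, it lies within distance $2$ of $F$ with probability at most $CR^{-m}=Ct^{-5}$. There are $O(M^2)=O(t^{9/2})$ pairs of nodes. We can therefore fix the vertices so that this event occurs for no such pair. This proves property 3, where $d=1$. It also reduces property 2 to the case in which $u$ and $u'$ are within distance $1$ of nodes with $d<R/(20M)$.

In that case $d<1/2$. If $i=j$, then $\|\zeta-\zeta'\|_\infty\le4dM$. If $i\ne j$, the weight of $v_i$ in $\zeta$ is at most $d$. So either $\zeta$ is within $2dM$ of $a_i$ and gives weight $0$ to $v$, or it is within $2dM$ of $v$ and gives weight at least $1-d$ to $v$. The corresponding statement holds for $\zeta'$. The same alternative occurs for both nodes, because their weights on $v$ differ by at most $d$.

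Thus $u-u'=e+z$, where $e\in\{0,a_i-a_j\}$, $z\in\mathbb Z^m$, and $\|z\|_\infty\le4dM+2\le R$. If $\|P(u-u')\|<\sigma_k$, then $\|Pz\|<2\sigma_k$, and (12) gives $z=0$. □

LEMMA 5.3. *There is an infinite, bounded, $P$-connected set $V\subset\mathbb R^n$, all of whose points are isolated, such that*

$$|e_n^T(x-x')|\le C\|x-x'\|^{r+1}\qquad(x,x'\in V).\tag{14}$$

*Proof.* Choose $k_0$ large and redefine $B_{k_0}=I$. For $k\ge k_0$, apply Lemma 5.2 with $B=B_k$, and denote its objects by $a_{k,i}$, $S_k^i$, and $w_k$. For $k>k_0$ and $u\in S_k^i$, (10) gives

$$\|Pu\|\le t_k^{-35/4+o(1)},\qquad|e_n^TPu|\le t_k^{9/4-\kappa+o(1)}.\tag{15}$$

Put $z_k=\sum_{j\ge k}Pw_j$. For each $j\ge k_0$, define finite sets by downward recursion on $k$:

$$V_j^j=z_{j+1}+PS_j^{m+1},$$

$$V_k^j=\bigcup\left\{y+PS_k^i:\ 0\le i\le m,\ \ y\in V_{k+1}^j,\ \ y+Pa_{k,i}\in V_{k+1}^j\right\}\qquad(k_0\le k<j).$$

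By property 1 of Lemma 5.2 and induction, $V_k^j$ is $PB_k$-connected and contains $z_j$ and $z_{j+1}$. Hence $V_k=\bigcup_{j\ge k}V_k^j$ is $PB_k$-connected. It is infinite, because $z_j\to0$ and $z_j\ne z_{j+1}$ by property 3.

Summing (15) over the levels shows that, for $k_0$ large,

$$\|y\|\le\sigma_k/4,\qquad|e_n^Ty|\le t_{k+1}^{3-\kappa}\qquad(y\in V_{k+1},\ k\ge k_0).\tag{16}$$

In particular, $V=V_{k_0}$ is bounded.

Every $x\in V_k$ has a representation

$$x=y+Pu,\qquad u\in S_k^i,\qquad y,\ y+Pa_{k,i}\in V_{k+1},$$

where for $x\in V_k^k$ we take $i=m+1$ and $y=z_{k+1}$. Let $x'=y'+Pu'$, with $u'\in S_k^{i'}$, be another such point, and suppose that $\|x-x'\|<\sigma_k/2$. Then $\|P(u-u')\|<\sigma_k$ by (16). Property 2 gives

$$x-x'=y-y'\quad\text{or}\quad x-x'=(y+Pa_{k,i})-(y'+Pa_{k,i'}).\tag{17}$$

In both cases $x-x'$ is a difference of two points of $V_{k+1}$.

To prove (14), take distinct $x,x'\in V$, and let $k\ge k_0$ be the least index with $\|x-x'\|\ge\sigma_k/2$. For $k=k_0$, (14) follows from boundedness. Otherwise repeated use of (17) shows that $x-x'$ is a difference of two points of $V_k$. By (16),

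$$|e_n^T(x-x')|\le2t_k^{3-\kappa}\le2\sigma_k^{r+1}\le C\|x-x'\|^{r+1}.$$

Finally, suppose that $x\in V_k^j$ is an accumulation point of $V_k$. By (17), either $y$ or $y+Pa_{k,i}$ is an accumulation point of $V_{k+1}$. These two points can be taken in $V_{k+1}^j$ if $k<j$, and both equal $z_{j+1}$ if $k=j$. By induction, $z_{j+1}$ is an accumulation point of $V_{j+1}$.

However, property 3 and (16) show that $z_{j+1}=z_{j+2}+Pw_{j+1}$ is at distance at least $\sigma_{j+1}/2$ from every point of $V_{j+1}$ outside the finite set $V_{j+1}^{j+1}$. This contradiction shows that all points of $V$ are isolated. □

THEOREM 5.4. *Let $n\ge2$, $r\ge1$, and $m\ge17r+12n+9$. For almost every $p_1,\dots,p_m\in\mathbb R^n$ there is a bounded infinite sequence $\{x_k\}$ with steps in $\{\pm p_1,\dots,\pm p_m\}$ that has both of the following properties.*

1. *It strictly decreases a function $f\in C^r$ with bounded level sets, and $\nabla f(x_k)=e_n$ for all $k$.*
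2. *It strictly decreases a function in $C^\infty$ with bounded level sets.*

*Proof.* By König's lemma, the set $V$ of Lemma 5.3 contains an infinite path $\{x_k\}$ of distinct points. Let $E$ be its closure. Inequality (14) extends to $E$, and each $x_k$ is isolated in $E$.

We use Whitney's extension theorem [13]. Suppose that polynomials $T_y$ of degree at most $r$, indexed by a compact set, satisfy

$$\partial^\alpha(T_y-T_{y'})(y)=o(\|y-y'\|^{r-|\alpha|})\qquad(|\alpha|\le r)$$

uniformly as $\|y-y'\|\to0$. Then they are the Taylor polynomials of a function in $C^r(\mathbb R^n)$. By (14), this applies to $T_y(x)=e_n^T(x-y)$, $y\in E$. We obtain $g\in C^r$ with $g=0$ and $\nabla g=e_n$ on $E$.

Choose compactly supported $\psi_k\in C^\infty$ that equal $1$ near $x_k$ and whose supports meet $E$ only in $x_k$. Choose strictly decreasing numbers $c_k>0$ so small that $\psi=\sum_kc_k\psi_k$ converges uniformly with all its derivatives. Then $\psi(x_k)=c_k$ and $\nabla\psi(x_k)=0$.

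Take $g+\psi$ for assertion 1 and $\psi$ for assertion 2. A smooth cutoff away from $E$ makes both functions equal to $\|x\|^2$ outside a large ball. □

The sequence of Theorem 5.4 is an admissible infinite execution of step 2 of GBS. It is also a run of the method in Theorem 4.2 with $\Delta_k=1$ and a suitable polling order. Assertion 2 shows that case (b) of Theorem 2.3 occurs, so no argument based on vanishing steps can replace it. Assertion 1 shows that the smoothness in condition 3 cannot be made independent of the direction set.

For $n=2$ and almost every choice of $m$ pairs of opposite directions, Lemma 3.1 and (2) show that $32m+51$ derivatives suffice. By Theorem 5.4, $r$ derivatives do not suffice when $1\le r\le(m-33)/17$.

## 6. Conclusions.

For sufficiently smooth cost functions with a bounded level set, GCF does not need a vanishing step length, provided that the long steps strictly decrease the function, lie on a Diophantine grid, and have bounded mean length. Under the hypotheses of Theorems 4.1 and 4.2, GBS and PS with simple decrease therefore have stationary cluster points for almost every choice of directions. Rational directions form a null subset of the admissible ones.

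The required smoothness depends on the cardinality of the direction set. For $m$ typical pairs of opposite directions its order is exactly $m$ in the plane. For fixed $n\ge3$ we have only placed it between the orders $m$ and $m^{n-1}$. When the step length stays away from zero, we have proved convergence of the gradients in the mean, and we do not claim it for the whole sequence.
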